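# A Short Proof for Count-Distinct Estimation from Probabilistic FM Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic data stream describes a distribution over ordinary streams, and a basic query asks for its expected number of distinct tuples. The main theorem of Cormode and Garofalakis states that $O(\epsilon^{-2}\log(1/\delta))$ probabilistic FM (pFM) sketches yield an $(\epsilon,\delta)$-approximation of this quantity. Their procedure for reading the estimate from the sketches is biased, and we show that it does not meet the stated guarantee.

We prove the guarantee with a new read-out, keeping the sketch, its update rule and the asymptotic number of copies. The sketches are drawn in independent pairs from an explicit hash family. One formula turns each pair into an exactly unbiased estimate with constant relative variance, and the analysis consists of a telescoping sum and a geometric series. A separate argument gives the same bound for mutually independent sketches with fully random hash functions, which is the setting of the original proof. As in the original, arithmetic is exact.

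**Keywords:** Probabilistic Streams, Distinct Elements, Unbiased Estimation.

## 1. INTRODUCTION

Sensor readings and the output of record linkage are often modeled as tuples that exist only with some probability. When such tuples arrive as a stream, expected aggregates must be computed from a small synopsis. Counting distinct tuples is a natural test case, because repeated arrivals of a tuple do not combine linearly and the answer may be far smaller than one.

Cormode and Garofalakis [4] introduced the pFM sketch for this task. It replaces each bit of a Flajolet–Martin sketch [5] with the probability that the bit is set. Their main result [4, Theorem 4.4] is that a procedure called pFMestimate obtains an $(\epsilon,\delta)$-approximation of the expected distinct count $\mu$ from $O(\epsilon^{-2}\log(1/\delta))$ independent pFM sketches.

**Prior Work.** The proof outline in [4] starts from a constant-factor estimator, stated without proof. It uses this estimator to choose a level at which collisions are unlikely, and then analyzes that level as though there were none. This leaves a bias that averaging does not remove. We know of no complete proof of the bound for pFM sketches.

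Other synopses can also estimate $\mu$. McGregor and Muthukrishnan [10] (see also [8]) sample possible worlds, run a distinct-elements algorithm on them, and treat small $\mu$ separately. If an arrival of probability $p$ is given weight $-\ln(1-p)$, then $\mu$ becomes a *soft cap* statistic, which Cohen [3] estimates by a more space-efficient reduction of the same kind. For such statistics, Pettie and Wang [11] give a short construction of an exponential variable with rate exactly $\mu$, using a random oracle and fresh randomness at each update. These last two synopses are smaller than a collection of pFM sketches, and we claim no improvement in space. None of these arguments analyzes the pFM sketch.

Our estimator combines several known ideas. Its starting point is Knuth's estimate of the size of a tree from a random path [9]. The closest use of tree sampling that we know is by Uznański [13, Section 3], whose unbiased set-size estimator takes $O(\epsilon^{-2}\log^2 M)$ samples from a hashed binary tree over a domain of size $M$. We cancel the leading error term by Richardson extrapolation [12], and our paired sketches are antithetic variates [7]. Cancellation inside a telescoping sum is also familiar from multilevel Monte Carlo [6].

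**Our Contributions.**

- **A Short Proof of the pFM Bound (Section 4).** We obtain an $(\epsilon,\delta)$-approximation from $O(\epsilon^{-2}\log(1/\delta))$ independent pairs of pFM sketches. The proof has no preliminary estimate, no choice of level and no distinct-elements subroutine. The same formula serves for all values of $\mu$, and each hash function is stored in $O(\log M)$ words.
- **The Need for a New Read-Out (Section 3).** For small $\epsilon$, pFMestimate fails on a stream of two tuples. The theorem therefore cannot be proved for the printed procedure.
- **Mutually Independent Sketches (Section 5).** With fully random hashing, as used in the proof in [4], the pairing can be dropped. This gives the original statement with only the read-out replaced.

Section 4 is the simplified proof, and it depends only on the definitions in Section 2.

## 2. PROBABILISTIC STREAMS AND pFM SKETCHES

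A probabilistic stream $\mathcal S$ is a sequence of pairs $\langle t_i,p_i\rangle$ with $t_i\in[M]$ and $p_i\in(0,1]$. A possible world $G$ retains the $i$-th tuple with probability $p_i$, independently of the others. Write
$$q_t=\prod_{i:\,t_i=t}(1-p_i),\qquad w_t=1-q_t .$$
Tuple $t$ appears in $G$ with probability $w_t$, so the expected distinct count is
$$\mu=\mathsf E_G[F_0(\mathcal S)]=\sum_t w_t .$$
From here on the stream is fixed and nonempty, and all probabilities refer to the choice of hash functions. For $0<\epsilon<1$ and $0<\delta\le 1/2$, an $(\epsilon,\delta)$-approximation is an estimate $\hat\mu$ with $\Pr[|\hat\mu-\mu|<\epsilon\mu]>1-\delta$. We pad the domain so that $M=2^L$ with $L\ge2$. Following [4], we assume exact arithmetic, with each probability occupying $O(1)$ words.

**The Sketch.** A pFM sketch with $\ell=O(\log M)$ levels uses a random function $h:[M]\to\{1,\dots,\ell\}$ with $\Pr[h(t)=k]=2^{-k}$ for $k<\ell$. The last level takes the remaining probability. All entries start at zero, and an arrival $\langle t,p\rangle$ performs
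$$\mathsf{pFM}[h(t)]\leftarrow(1-p)\,\mathsf{pFM}[h(t)]+p .$$
This multiplies $1-\mathsf{pFM}[h(t)]$ by $1-p$. At the end of the stream, therefore,
$$\mathsf{pFM}[k]=1-\prod_{t:\,h(t)=k}q_t. \tag{1}$$

## 3. WARM-UP: BASIC pFM ESTIMATES

This section explains why two natural read-outs fall short. The later proofs do not use it.

### 3.1 Reading a Single Level

The procedure pFMestimate keeps $s_2$ groups of $s_1$ independent sketches. On a deterministic stream it acts as follows. It averages $2^{\text{highest occupied level}}$ over all sketches to obtain $\hat d$, and sets $k^*=\lceil\log_2(8\hat d)\rceil$. It then returns the median of the group averages of $2^{k^*}\mathsf{pFM}[k^*]$.

**PROPOSITION 3.1.** *Let $\mathcal S=(\langle x,1\rangle,\langle y,1\rangle)$ with $x\ne y$, and suppose that $h(x)$ and $h(y)$ are independent. Let $\ell\ge11$ and $K=128(\ell+1)$. If $\epsilon\le1/(4K)$ and $s_1\ge128K^3$, then for every $s_2$, pFMestimate returns at most $(1-\epsilon)\mu$ with probability at least $1/2$.*

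*Proof:* Here $\mu=2$ and $\mathsf E[\hat d]\le\mathsf E[2^{h(x)}+2^{h(y)}]=2(\ell+1)$. Since $2^{k^*}<16\hat d$, Markov's inequality gives $2^{k^*}\le K$ with probability at least $3/4$.

Fix a level $k$ with $2^k\le K$, so that $k<\ell$. The variable $2^k\mathsf{pFM}[k]$ has mean $2-2^{-k}\le2-1/K$ and variance at most $2^{k+1}$. By Chebyshev's inequality, a group average exceeds $2-1/(2K)$ with probability at most $8K^22^k/s_1$. The median exceeds this value only if at least half the groups do, which by Markov's inequality is at most twice as likely.

Summing over these levels gives a probability of at most $32K^3/s_1\le1/4$. So with probability at least $1/2$, the output is at most $2-1/(2K)\le(1-\epsilon)\mu$. ∎

When $\ell=\Theta(\log M)$ and $s_1=\Theta(\epsilon^{-2})$, the hypotheses hold for $\epsilon=1/\log^2M$ and all large $M$, whatever the implied constants.

### 3.2 Summing over Levels

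For motivation, place the tuples of a deterministic stream at distinct leaves of a binary tree. The number of occupied leaves is one plus the number of nodes with two occupied subtrees. An FM sketch reveals which nodes on one random root-to-leaf path have this property. Weighting each such node at depth $k$ by $2^k$ gives an unbiased estimate, in the manner of Knuth [9].

The difficulty is the variance. Two tuples reach a deep node with probability roughly $\mu^2/4^k$, while the squared weight is $4^k$. Every deep level thus contributes about $\mu^2$. If a nonzero term required *three* tuples, these contributions would decay geometrically. We now construct such an estimator.

## 4. ESTIMATING COUNT DISTINCT

### 4.1 Mirrored pFM Sketches

Identify $[M]$ with $\mathbb F_2^L$. Let $\pi(t)=At+v$, where $A$ is a uniformly random invertible matrix and $v$ is an independent uniform vector. Let $h(t)$ be the position of the first 1 in $\pi(t)$, and let $h'(t)$ be the position of the first 0. In each case the value is $L+1$ if there is no such bit.

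Since $\pi(t)$ is uniform, both functions have the distribution required in Section 2, with $\ell=L+1$. We call their sketches $\mathsf{pFM}$ and $\mathsf{pFM}'$ a *mirrored pair*.

For $B\subseteq\mathbb F_2^L$, define $P(B)=1-\prod_{t:\,\pi(t)\in B}q_t$. For disjoint sets $B$ and $B'$,
$$1-P(B\cup B')=(1-P(B))(1-P(B')), \tag{2}$$
and by the union bound,
$$0\le P(B)\le\min\Big\{1,\sum_{t:\,\pi(t)\in B}w_t\Big\}. \tag{3}$$

We use two standard properties of $\pi$. Both rest on the fact that composing $\pi$ with a fixed affine permutation does not change its distribution.

**(H1)** If $B$ is an affine subspace of size $M/2^k$, then $\mathsf E[P(B)]$ is a number $g_k$ that does not depend on the choice of $B$. This is because any two such subspaces are related by an affine permutation.

**(H2)** For $r\le3$, the images of $r$ distinct tuples form a uniformly random sequence of $r$ distinct points. This is because any three distinct points over $\mathbb F_2$ are affinely independent, so any two such sequences are related by an affine permutation.

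For a bit string $u$, write $P(u)$ for the value of $P$ on the set of vectors with prefix $u$. By (1), a mirrored pair provides four numbers for each $1\le k\le L$:
$$
\begin{aligned}
a_k&=P(0^k)=1-\prod_{j>k}(1-\mathsf{pFM}[j]), &\quad b_k&=P(0^{k-1}1)=\mathsf{pFM}[k],\\
c_k&=P(1^k)=1-\prod_{j>k}(1-\mathsf{pFM}'[j]), &\quad d_k&=P(1^{k-1}0)=\mathsf{pFM}'[k].
\end{aligned}
$$
Our basic estimate is
$$Z=a_1+b_1+a_1b_1+\sum_{k=2}^{L}2^{k-2}W_k-2^{L-1}a_Lb_L, \tag{4}$$
where
$$W_k=a_kb_kc_k+a_kb_kd_k+a_kc_kd_k+b_kc_kd_k-a_kb_kc_kd_k .$$

**EXAMPLE 4.1.** *Take $M=4$ and the running example of [4], $\mathcal S=(\langle x,\frac12\rangle,\langle y,\frac14\rangle,\langle y,\frac13\rangle)$. Then $w_x=w_y=\frac12$ and $\mu=1$. There are only two distinct tuples, so $W_2=0$. The possible outcomes are:*

| First bits of $\pi(x),\pi(y)$ | different | both 1 | both 0 |
|---|---|---|---|
| Probability | $2/3$ | $1/6$ | $1/6$ |
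| $Z$ | $5/4$ | $3/4$ | $1/4$ |

*Hence $\mathsf E[Z]=\frac56+\frac18+\frac1{24}=1$.*

### 4.2 Analysis of the Estimator

**LEMMA 4.2.** *For a mirrored pair, $\mathsf E[Z]=\mu$.*

*Proof:* Fix $k\ge2$. The four prefixes $0^k,\ 0^{k-1}1,\ 1^k,\ 1^{k-1}0$ form a plane in $\mathbb F_2^k$, and any two of them form an affine line. The union of any one, any two, or all four of the corresponding sets is therefore an affine subspace. By (H1), the expected value of $P$ on it is $g_k$, $g_{k-1}$ or $g_{k-2}$, respectively.

By (2), $P(B)P(B')=P(B)+P(B')-P(B\cup B')$ for disjoint sets. So each of the six products of two of $a_k,b_k,c_k,d_k$ has expectation $2g_k-g_{k-1}$. In the same way, $\mathsf E[a_1b_1]=2g_1-g_0$.

On the union of all four sets, $P$ equals $1-(1-a_k)(1-b_k)(1-c_k)(1-d_k)$. Expanding and taking expectations,
$$g_{k-2}=4g_k-6(2g_k-g_{k-1})+\mathsf E[W_k].$$
Thus $\mathsf E[W_k]=8g_k-6g_{k-1}+g_{k-2}$. Equivalently, $2^{k-2}\mathsf E[W_k]=\Phi_k-\Phi_{k-1}$, where for $k\ge1$
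$$\Phi_k=2^{k+1}g_k-2^{k-1}g_{k-1}=2^kg_k+2^{k-1}\mathsf E[a_kb_k].$$
Since $\Phi_1=\mathsf E[a_1+b_1+a_1b_1]$, the expectation of (4) telescopes to
$$\mathsf E[Z]=\Phi_L-2^{L-1}\mathsf E[a_Lb_L]=Mg_L .$$
A single point has a uniformly random preimage under $\pi$, so $g_L=\mu/M$. ∎

**LEMMA 4.3.** *For a mirrored pair, $\mathsf E[Z^2]\le121\mu^2$.*

*Proof:* Let $B_1,\dots,B_r$ be disjoint sets of size $M/2^k$, with $r\le3$. Bound each $P(B_i)$ by the sum in (3) and expand the product. Only sequences of distinct tuples contribute, so (H2) and $M\ge4$ give
$$\mathsf E\Big[\prod_{i=1}^rP(B_i)\Big]\le\mu^r\,\frac{(M/2^k)^r}{M(M-1)\cdots(M-r+1)}\le3\Big(\frac{\mu}{2^k}\Big)^r. \tag{5}$$

Write $\|X\|=\mathsf E[X^2]^{1/2}$. The variable $W_k$ lies between zero and the sum of its four triple products, and that sum is at most 4. By (5), $\mathsf E[W_k^2]\le\min\{16,\ 48(\mu/2^k)^3\}$. That is,
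$$\|2^{k-2}W_k\|\le\min\Big\{2^k,\ \sqrt3\,\mu\sqrt{\mu/2^k}\Big\}.$$
Use the first bound when $2^k\le\mu$ and the second otherwise. The two geometric series total at most
$$2\mu+\frac{\sqrt3\,\mu}{1-2^{-1/2}}<8\mu .$$
By (3), $0\le a_1+b_1+a_1b_1\le2\mu$. By (5) with $r=2$, and since $a_Lb_L\le1$, we have $\|2^{L-1}a_Lb_L\|\le\mu$. The triangle inequality now gives $\|Z\|\le11\mu$. ∎

**An $(\epsilon,\delta)$ Guarantee.** It remains to take a median of means, as in [1]. Figure 1 gives the procedure.

> **procedure** MirrorEstimate
>
> **Input:** $s_2$ groups of $s_1$ mirrored pairs for $\mathcal S$, with all pairs independent. Here $s_1=\lceil480/\epsilon^2\rceil$, and $s_2$ is the least odd integer above $8\ln(1/\delta)$.
>
> 1. Compute $Z$ for every pair by (4).
> 2. Average these values within each group.
> 3. **return** the median of the averages.

**Figure 1: Estimating $\mu$ from mirrored pFM sketches.**

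**THEOREM 4.4.** *For every nonempty probabilistic stream, MirrorEstimate returns an $(\epsilon,\delta)$-approximation of $\mathsf E_G[F_0(\mathcal S)]$ from $O(\epsilon^{-2}\log(1/\delta))$ pFM sketches, drawn as independent mirrored pairs. It takes one pass and $O(\epsilon^{-2}\log(1/\delta)\log M)$ words, including the hash functions.*

*Proof:* By Lemmas 4.2 and 4.3, a group average has mean $\mu$ and variance at most $120\mu^2/s_1$. By Chebyshev's inequality, it errs by $\epsilon\mu$ or more with probability at most $1/4$. The median errs by this much only if at least half the groups do. By Hoeffding's inequality, that has probability at most $e^{-s_2/8}<\delta$. Each pair stores $2(L+1)$ probabilities, together with $L+1$ words of $L$ bits for $A$ and $v$. ∎

## 5. MUTUALLY INDEPENDENT SKETCHES

The two sketches in a mirrored pair share their randomness. We now show that the bound also holds without this sharing, if the hash functions are fully random.

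The argument takes logarithms of expected products, as in Wang's analysis of Poissonized cells [14]. Our cells are not Poissonized, so correction terms appear, and we remove them by back-substitution. Iterative correction for hash collisions is also used in [2].

**THEOREM 5.1.** *Consider mutually independent pFM sketches with $L+3$ levels, in each of which the values $h(t)$, $t\in[M]$, are independent. For every nonempty probabilistic stream, an $(\epsilon,\delta)$-approximation of $\mathsf E_G[F_0(\mathcal S)]$ can be computed from $O(\epsilon^{-2}\log(1/\delta))$ such sketches.*

*Proof:* It suffices to succeed with probability $3/4$ using $O(\epsilon^{-2})$ sketches, and then take a median as above. For $n\ge1$, let $\mu_n=\sum_t(1-q_t^n)$. Then $\mu_1=\mu$ and $\mu_n\le\min\{n\mu,M\}$. For $k\le L+2$, independence and (1) give
$$\mathsf E\big[(1-\mathsf{pFM}[k])^n\big]=\prod_t\big(1-2^{-k}(1-q_t^n)\big). \tag{6}$$
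This product lies between $1-\mu_n/2^k$ and $e^{-\mu_n/2^k}$.

*Choosing a scale.* Set one sketch aside. In analogy with the first-zero rule of [5], let $r$ be its first level $k\le L+2$ with $\mathsf{pFM}[k]\le1/2$, or $L+2$ if there is none. By (6) and Markov's inequality,
$$\Pr[2^r\le\mu/4]\le\sum_{k:\,2^k\le\mu/4}2e^{-\mu/2^k}\le2(e^{-4}+e^{-8}+e^{-16}+\cdots)<\tfrac1{16}.$$
Let $k$ be least with $2^k\ge32\max\{1,\mu\}$. The event $r>k$ requires $k<L+2$ and $\mathsf{pFM}[k]>1/2$, so it has probability at most $2\mu/2^k\le1/16$. Hence, with probability at least $7/8$,
$$\mu/4<2^r<64\max\{1,\mu\}.$$
Fix such an $r$, and define
$$k_n=\min\{L+2,\ r+4+\lceil\log_2n\rceil\},\qquad\theta_n=2^{-k_n},\qquad\rho_n=\frac{\theta_n}{1-\theta_n}.$$
Then $\rho_n\le1/15$, $\ \theta_n\mu_n\le1/4$, and $1/\theta_n\le2^{11}n\max\{1,\mu\}$.

*Taking logarithms.* In a fresh sketch, let $X_n=1-(1-\mathsf{pFM}[k_n])^n$. Its mean $x_n$ is at most $\theta_n\mu_n\le1/4$. Each factor in (6) equals $(1+\rho_nq_t^n)/(1+\rho_n)$, so the series for the logarithm gives
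$$\lambda_n:=-\frac{\ln(1-x_n)}{\rho_n}=\mu_n+\sum_{j\ge2}\frac{(-\rho_n)^{j-1}}{j}\,\mu_{jn}. \tag{7}$$
Since $0\le X_n\le n\sum_{t:\,h(t)=k_n}w_t$ and $\sum_tw_t^2\le\min\{\mu,\mu^2\}$,
$$\theta_n^{-2}\,\mathsf E[X_n^2]\le n^2\Big(\theta_n^{-1}\sum_tw_t^2+\mu^2\Big)=O(n^3\mu^2).$$

Average $X_n$ over $m$ fresh sketches, using the same sketches for every $n$, and cap the result at $1/4$. Substitute it for $x_n$ in the definition of $\lambda_n$ to obtain $\hat\lambda_n$. Capping cannot increase the error, the function $-\ln(1-x)$ is $\frac43$-Lipschitz on $[0,\frac14]$, and $\rho_n\ge\theta_n$. Therefore $\mathsf E[(\hat\lambda_n-\lambda_n)^2]=O(n^3\mu^2/m)$. By Markov's inequality, the bound
$$|\hat\lambda_n-\lambda_n|\le\epsilon\mu n^3/4 \tag{8}$$
fails with probability $O(1/(m\epsilon^2n^3))$. These probabilities are summable, so for a suitable $m=O(\epsilon^{-2})$, (8) holds for all $n$ with probability at least $7/8$.

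*Back-substitution.* Set $\hat\mu_n=0$ when $n^2\ge2/\epsilon$. For the remaining $n$, in decreasing order, set
$$\hat\mu_n=\hat\lambda_n-\sum_{j\ge2}\frac{(-\rho_n)^{j-1}}{j}\,\hat\mu_{jn}.$$
Each sum has finitely many nonzero terms. We claim that (8) implies $|\hat\mu_n-\mu_n|\le\epsilon\mu n^3/2$ for all $n$. When $n^2\ge2/\epsilon$, this follows from $\mu_n\le n\mu$. Otherwise, (7) and downward induction give
$$|\hat\mu_n-\mu_n|\le\epsilon\mu n^3\Big(\frac14+\frac12\sum_{j\ge2}\frac{j^2}{15^{j-1}}\Big)\le\frac{\epsilon\mu n^3}{2},$$
because the series sums to less than $1/3$. So $\hat\mu_1$ is within $\epsilon\mu/2$ of $\mu$ with probability at least $3/4$. ∎
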